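# Steering Any Number of Frictionless Point Masses on a Patch of a Non-Convex Tray

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which rigid trays can steer several loose payloads at once. The payloads are point masses that slide without friction and stay in contact with the tray, which can only push them. On a convex tray, such as a flat plate, two masses that start with equal velocities can never be brought closer. Every smooth connected non-convex tray, in contrast, has a fixed patch on which any number of masses can be steered exactly, together with the tray, between arbitrary collision-free states. With unrestricted tray motions this takes arbitrarily short time. Over the same patch, every symplectic embedding of a compact convex set of mass states can be approximated. In a positively curved bowl, arbitrarily gentle translations steer any finite number of masses with energies below the rim, given enough time. The controls are open loop. Three quadrotors with unbounded inputs can generate the exact transfers through taut cables, from suitable initial cable and quadrotor states.

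## I. Introduction

Teams of quadrotors can position and orient a rigid load through cables [2], [3]. If the load is an open tray, it can in turn carry objects that are neither gripped nor fastened. Nair, Banavar and Maithripala [1] study a flat plate slung from three quadrotors, with one point mass sliding on it without friction. They stabilize the mass and the plate's attitude and height, while the plate drifts horizontally.

In [4], objects are held on a hanging tray by static friction, and in [5] a learned policy transports up to five rolling spheres on a plate. The controllability of one ungrasped object is analysed in [6], and the interplay of shape and motion in [7]. In [8], a vibrating plate moves several parts independently by sliding friction. Moving frictionless constraints are treated as controls in [9], and Lie algebraic criteria for steering ensembles of points are given in [10].

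The closest mathematical result is due to Kazandjian, Pozzoli and Sigalotti [11]. They approximate every Hamiltonian diffeomorphism of $T^*\mathbb R^d$ in small time, and steer finite ensembles exactly, using linear potentials and a Gaussian potential whose amplitudes take either sign.

Here we ask how many masses a tray in the model of [1] can steer, and how the answer depends on its shape. All the masses obey the same equation with the same six inputs. Unlike in [8], there is no friction. Unlike in [11], the forces are dictated by an arbitrary surface, and each contact force must keep its sign. We prove the following.

- A smooth connected tray, moved without restriction, has a patch on which any number of masses can be steered exactly **if and only if it is not convex** (Theorem 2). One point that curves towards the masses in one direction is enough. No genericity or analyticity is assumed, and the patch does not depend on the number of masses.
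- Over that patch, the tray approximates every symplectic embedding of a compact convex set of mass states (Theorem 1).
- In a positively curved bowl, translations with arbitrarily small velocity and acceleration steer any finite number of masses with energies below the rim (Theorem 3).

The design first compresses all the masses towards one point, then rearranges them at a small scale, and finally reverses the compression. Several ideas are borrowed. The compression adapts alternating-gradient focusing and adiabatic damping from accelerator physics [14]. Approximation of symplectic maps by rescaled compositions and Poisson brackets follows [12], [13]. The Lie saturation and recurrence arguments are standard [15]. The separation of the load from the quadrotors follows [1]–[3].

Section II gives the model and the obstruction for convex trays. Section III constructs the controls. Section IV gives examples and limitations.

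## II. Problem Formulation

The tray is a closed connected three-dimensional submanifold $B\subset\mathbb R^3$ with smooth boundary $S$ and outward unit normal $n$. Its pose is $(o,R)\in\mathbb R^3\times SO(3)$, with $\dot R=R\hat\Omega$. It carries $N$ point masses at $y_j=o+RX_j$, where $X_j\in S$. The state is
$$\big(o,\dot o,R,\Omega,(X_j,\dot X_j)_{j=1}^N\big).$$
For an open set $U\subset S$, let $\mathcal X_N(U)$ be the set of states in which the $X_j$ are distinct points of $U$. Velocities are unrestricted.

### A. Equations of Motion

The contact force is normal to the surface, so
$$\ddot y_j+ge_3=\lambda_jRn(X_j).\tag{1}$$
We take $a=R^T(\ddot o+ge_3)$ and $\alpha=\dot\Omega$ as piecewise smooth controls. They are converted to quadrotor inputs in Section III-G. In the tray's frame every mass satisfies
$$\ddot X+2\Omega\times\dot X+\alpha\times X+\Omega\times(\Omega\times X)+a=\lambda n(X).\tag{2}$$
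The tangential part of (2) is the Euler–Lagrange equation on $S$ of
$$L=\tfrac12|\dot X+\Omega\times X|^2-a\cdot X.\tag{3}$$
The normal part shows that $\lambda$ equals $n\cdot(a+\alpha\times X)$ plus a function of the state.

A motion is *admissible* if every $\lambda_j>0$, including the one-sided limits at jumps of the control. It is *collision-free* if the $X_j$ remain distinct.

We call a nonempty open set $U\subset S$ *universal* if the following holds for every $N\ge1$ and $T>0$. Any state of $\mathcal X_N(U)$ can be steered to any other by a smooth control, in time less than $T$, along an admissible collision-free motion. The masses may leave $U$ on the way. Our objective is to decide which trays have a universal patch.

The equations still make sense when masses pass through one another. For a fixed control, *the initial states leading to a collision form a null set*. Indeed, the flow consists of local diffeomorphisms. The condition $X_i(t)=X_j(t)$ therefore has codimension two in time and initial state, and its projection to initial states is null.

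### B. An Obstruction on Convex Trays

**Claim 1.** *Let $B$ be convex, and let two masses stay on $S$ with $\lambda_1,\lambda_2\ge0$. Put $D=y_1-y_2$. If $\dot D(0)=0$, then $|D|$ is nondecreasing. If $\dot D$ also vanishes at the final time, then $D$ is constant.*

*Proof.* Convexity gives $(X_1-X_2)\cdot n(X_1)\ge0$, and likewise with the indices exchanged. By (1),
$$\frac{d}{dt}(D\cdot\dot D)=|\dot D|^2+\lambda_1(X_1-X_2)\cdot n(X_1)+\lambda_2(X_2-X_1)\cdot n(X_2)\ge|\dot D|^2.$$
Both statements follow by integration. $\square$

**Remark 1.** Place three non-collinear masses on the horizontal plate of [1]. In any motion that keeps contact and takes them from rest to rest, their differences are constant. The plate thus stays horizontal and exerts no horizontal force. These masses cannot be transported horizontally at all.

## III. Control Design

We use three known results.

**(K)** *Krener's theorem* [16], [15]. Suppose that the constant controls in an open convex set satisfy the Lie algebra rank condition at a state. Then the states reached from it in time less than $T$, within any given neighbourhood, contain a nonempty open set. The same holds backwards in time.

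The controls in (K) may be taken smooth and equal to a given value in the control set near both ends. Krener's proof gives a piecewise constant control whose endpoint is a local diffeomorphism as a function of the durations. Smoothing the jumps and the ends changes this map continuously and uniformly little. By Brouwer degree, its image still contains an open set.

**(S)** *Sternberg's theorem* [17]. Let $G$ be smooth with $G(0)=0$ and $DG(0)=\frac12I$. There are an arbitrarily small $G$-invariant neighbourhood $\mathcal V$ of $0$ and a smooth diffeomorphism $W$ of $\mathcal V$ onto a ball centred at $0$, such that $DW(0)=I$ and $W\circ G=\frac12W$.

**(E)** *Extension after restriction* [18]. A symplectic embedding into $\mathbb R^4$ of a neighbourhood of a compact convex set $C\subset\mathbb R^4$ agrees on $C$ with a compactly supported Hamiltonian diffeomorphism.

Call a point of $S$ *focusing* if some normal curvature there, measured towards $n$, is positive. In Sections III-A to III-C we fix such a point and make it the origin of the tray's frame. Locally $S$ is the graph $X=(x,h(x))$, with $B$ below it, and
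$$h=V+O(|x|^3),\qquad V=\tfrac12(\kappa_1x_1^2+\kappa_2x_2^2),\qquad \kappa_1>0,\quad \kappa_1\ge\kappa_2.$$
The state of one mass is $z=(x,p)\in\mathbb R^4$, where $p=\partial L/\partial\dot x$. When $\Omega=0$, we have $p=(I+\nabla h\nabla h^T)\dot x$.

#### Manoeuvres

A *manoeuvre* $m$ is a piecewise smooth pair $(a,\Omega)$ on an interval $[0,\tau]$, with $\Omega$ continuous and zero at both ends. It induces a symplectic map $\Phi_m$ from initial to final mass states. The domain of $\Phi_m$ is the open set of states whose motion is admissible and stays in the chart.

Let $\dot Q=Q\hat\Omega$ with $Q(0)=I$. The *data* of $m$ are
$$Q=Q(\tau),\qquad w=\int_0^\tau Q(t)a\,dt,\qquad d=\int_0^\tau(\tau-t)Q(t)a\,dt.$$
They determine the final state of the tray:
$$R=R_0Q,\qquad \dot o=\dot o_0+R_0w-g\tau e_3,\qquad o=o_0+\tau\dot o_0+R_0d-\tfrac12g\tau^2e_3.\tag{4}$$
Performing $m_1$ and then $m_2$ gives the data
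$$(Q_1Q_2,\; w_1+Q_1w_2,\; d_1+\tau_2w_1+Q_1d_2).\tag{5}$$
A manoeuvre is *closed* if its data are $(I,0,0)$.

Equation (2) has two symmetries that preserve admissibility. Running $m$ *at speed* $\nu>0$ gives $m^\nu=(\nu^2a(\nu t),\nu\Omega(\nu t))$, with duration $\tau/\nu$ and data $(Q,\nu w,d)$. *Reversing* it gives $\bar m=(a(\tau-t),-\Omega(\tau-t))$. With $\sigma_\nu(x,p)=(x,\nu p)$ and $\iota(x,p)=(x,-p)$,
$$\Phi_{m^\nu}=\sigma_\nu\Phi_m\sigma_\nu^{-1},\qquad \Phi_{\bar m}=\iota\Phi_m^{-1}\iota.\tag{6}$$
Closed manoeuvres remain closed under these operations and under concatenation.

A manoeuvre is *centred* if $a=\ell(t)e_3$ with $\ell>0$. A mass at rest at the origin then stays there, with $\lambda=\ell$. Hence $\Phi_m$ is defined near $0$ and fixes it. We call $D\Phi_m(0)\in Sp(4,\mathbb R)$ the *linear part* of $m$.

### A. Design of the Linear Part

**Claim 2.** *For every $(A,Q)\in Sp(4,\mathbb R)\times SO(3)$, some centred manoeuvre has linear part $A$ and rotation $Q$.*

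*Proof.* Put $K=\frac12|p|^2$. By (3), the linearized motion has Hamiltonian
$$H_2=K+\ell V-\Omega_3(x_1p_2-x_2p_1)-\tfrac12(\Omega_1x_2-\Omega_2x_1)^2.\tag{7}$$
Thus $(A,Q^T)$ obeys a right-invariant system with controls $(\ell,\Omega)$. We write its generators as $(H_2,\Omega)$, and abbreviate $(H,0)$ to $H$.

Let $\mathcal S$ be the semigroup of endpoints of centred manoeuvres, and set
$$\mathcal C=\{Y: e^{tY}\in\overline{\mathcal S}\text{ for all }t\ge0\}.$$
This is a closed convex cone. The set $\mathcal E=\mathcal C\cap(-\mathcal C)$ is a Lie subalgebra, and conjugation by its exponentials preserves $\mathcal C$. Every generator lies in $\mathcal C$, because $\Omega$ can be ramped from and to zero in arbitrarily short time.

Taking limits of positive multiples of the generators shows that $\mathcal C$ contains
$$K,\qquad V,\qquad \pm\big(-(x_1p_2-x_2p_1),e_3\big),\qquad -(b\cdot x)^2\quad(b\in\mathbb R^2).$$
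Conjugating $V$ by a quarter turn gives $V'=\frac12(\kappa_2x_1^2+\kappa_1x_2^2)\in\mathcal C$.

The product $e^{sV}e^Ke^{sV'}e^K$ preserves each plane $(x_i,p_i)$. On each plane it has determinant one and trace
$$(2-s\kappa_1)(2-s\kappa_2)-2.\tag{8}$$
For $s$ slightly below $2/\kappa_1$, this trace lies in $(-2,2)$. The positive powers of the product then accumulate at the identity, so its inverse lies in $\overline{\mathcal S}$. Multiplying this inverse by three of the four factors gives $e^{-K},e^{-sV}\in\overline{\mathcal S}$. Hence $K,V\in\mathcal E$.

It follows that $\mathcal E$ contains $\{V,\{V,K\}\}=\kappa_1^2x_1^2+\kappa_2^2x_2^2$. Adding its conjugate by a quarter turn gives $|x|^2\in\mathcal E$. For orthonormal $b,b'$ we get $(b\cdot x)^2=|x|^2-(b'\cdot x)^2\in\mathcal C$. So $\mathcal E$ contains all quadratic forms in $x$, and these generate $\mathfrak{sp}(4,\mathbb R)$ together with $K$. Subtracting $H_2$ from the generators gives every $(0,\Omega)$. Therefore $\mathcal S$ is dense.

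The span of the generators also contains $K$ and all quadratic forms in $x$, so the rank condition holds. By (K), $\mathcal S$ contains a nonempty open set $\mathcal O$. For any group element $\gamma$, the open set $\gamma\mathcal O^{-1}$ meets $\mathcal S$, and hence $\gamma\in\mathcal S$. $\square$

**Claim 3.** *The linear part and the data $(Q,w,d)$ of a centred manoeuvre can be prescribed arbitrarily. Moreover, for small $w$ there are centred manoeuvres $m(w)$ with linear part $I$, rotation $I$ and velocity increment $w$, such that $m(0)$ is closed. They consist of fixed pieces run at speeds depending smoothly on $w$.*

*Proof.* Call a centred manoeuvre *neutral* if its linear part and rotation are both the identity. By (6), linear part $I$ is preserved by changes of speed.

Some neutral manoeuvre has $w\ne0$. Otherwise, Claim 2 and (5) would show that, among centred manoeuvres with $Q=I$, the increment $w$ depends only on the linear part. It would define a homomorphism $Sp(4,\mathbb R)\to\mathbb R^3$, which is zero because the group is perfect. The manoeuvre $a=e_3$, $\Omega=0$ contradicts this.

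Fix a neutral manoeuvre with increment $w_0\neq0$. Choose rotations $Q_1,\dots,Q_6$ that send $w_0$ along the six signed coordinate directions. Using manoeuvres with linear part $I$, turn the tray successively to $Q_1,\dots,Q_6$ and back to $I$. In attitude $Q_i$, run the fixed manoeuvre at speed $\nu_i$. The result is neutral, with
$$w=\text{const}+\sum_i\nu_iQ_iw_0.\tag{9}$$
This is a submersion of $(0,\infty)^6$ onto $\mathbb R^3$.

Next concatenate neutral manoeuvres with increments $b$, $0$ and $-b$. The duration $\tau$ of the middle one can be given any positive value by changing its speed. By (5), the result has $w=0$ and $d=\text{const}+\tau b$. Six such blocks, with $b=\pm e_i$, give a neutral manoeuvre with $w=0$ and any $d$.

Now take a manoeuvre from Claim 2. Append a neutral one to set $w$, and prepend a neutral one with zero increment to set $d$. For $m(w)$, use a local section of (9), preceded by a fixed neutral manoeuvre with zero increment that cancels the displacement at $w=0$. $\square$

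### B. Design of the Nonlinear Part

Define the symplectic scaling $Z_\delta(x,p)=(\delta x,p/\delta)$. If $m$ is run at speed $\nu=\delta^{-2}$, then (6) gives
$$Z_\delta^{-1}\Phi_{m^\nu}Z_\delta(z)=\delta^{-1}\Phi_m(\delta z).\tag{10}$$

Call a continuous map $\Psi$ from an open subset of $\mathbb R^4$ to $\mathbb R^4$ *attainable* if the following holds. For every compact $C$ in its domain, every $\varepsilon>0$ and all sufficiently small $\delta$, there is a closed manoeuvre $m$ of duration less than $\varepsilon$ such that $Z_\delta^{-1}\Phi_mZ_\delta$ is defined on $C$ and within $\varepsilon$ of $\Psi$ there. Compositions of attainable maps are attainable. So is a map that, on each compact set, is a uniform limit of attainable maps.

**Claim 4.** *Every compactly supported Hamiltonian diffeomorphism of $\mathbb R^4$ is attainable.*

*Proof.* Write $\vec H$ for the Hamiltonian vector field of $H$.

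**Step 1: linear maps.** Every element of $Sp(4,\mathbb R)$ is the linear part of a closed centred manoeuvre, by Claim 3. It is attainable by (10).

**Step 2: translations.** Start with $a=e_3$, $\Omega=0$ on $[0,1]$. Complete this to a closed centred manoeuvre with linear part $I$. To do so, use Claim 3 twice, first to cancel $w$ and then to cancel $d$ and the linear part.

Replace $a$ on $[0,1]$ by $e_3+\delta\ddot s(t)e_1$, where $s\in C_c^\infty(0,1)$. The data are unchanged. By smooth dependence on parameters, the right side of (10) tends to $z+b$. Here $b$ is an invertible linear image of the response at $t=1$ of
$$\ddot x_1+\kappa_1x_1=-\ddot s,\qquad x_1(0)=\dot x_1(0)=0.$$
This response satisfies
$$(\dot x_1+i\sqrt{\kappa_1}x_1)(1)=\kappa_1\int_0^1e^{i\sqrt{\kappa_1}(1-t)}s(t)\,dt,$$
which is nonzero for suitable $s$. Conjugation by linear maps then gives all translations.

**Step 3: a cubic Hamiltonian.** Define $\theta$ by $\sin\theta=\beta\ddot s$, where $s\in C_c^\infty(0,1)$ is chosen below and $\beta$ is small. Let $m_\pm$ be the centred manoeuvres $a=e_3$, $\Omega=\pm\dot\theta e_2$ on $[0,1]$. They have the same data, since
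$$Q(t)a=(\pm\beta\ddot s,0,\cos\theta).$$
By (7), they also have the same linearized flow $A(t)$.

The part of (3) that is odd in $\dot\theta$ is $\pm\dot\theta(h\dot x_1-x_1\dot h)$. The cubic terms of the two Hamiltonians therefore satisfy
$$H_3^+-H_3^-=-2\dot\theta\,(Vp_1-x_1\nabla V\cdot p).$$
Variation of constants gives
$$\Phi_{m_\pm}(z)=A(1)\big(z+\vec P_\pm(z)\big)+O(|z|^3),\qquad P_\pm(z)=\int_0^1H_3^\pm(t,A(t)z)\,dt.$$

Take the initial state $x=(1,0)$, $p=0$. The linearized solution has $x_2=0$ and $x_1=c+O(\beta^2)$ in $C^1$, where $c(t)=\cos(\sqrt{\kappa_1}t)$. At this state,
$$P_+-P_-=\kappa_1\int_0^1\dot\theta\,x_1^2\dot x_1\,dt=-\frac{\kappa_1\beta}{3}\int_0^1s\,(c^3)^{(4)}\,dt+O(\beta^3).$$
Since $(c^3)^{(4)}\not\equiv0$, we can fix $s$ and $\beta$ so that $P_+\ne P_-$.

As in Step 2, one common continuation completes both $m_\pm$ to closed centred manoeuvres with linear part $I$. Their maps have different quadratic terms. At least one of the maps therefore has the form
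$$z+\vec P(z)+O(|z|^3)$$
with $P$ a nonzero homogeneous cubic. Its quadratic term is Hamiltonian because the map is symplectic.

By (10), the rescaled map is $z+\delta\vec P(z)+O(\delta^2)$. Repeating it $\lfloor t/\delta\rfloor$ times takes time $O(\delta)$. By convergence of Euler's method, the iterates approach the time-$t$ flow of $\vec P$ uniformly on compact subsets of its domain. This flow is thus attainable for $t\geq0$. Conjugation by $-I$ reverses $\vec P$ and gives negative times.

**Step 4: all Hamiltonians.** Let $\mathcal L$ be the set of smooth functions whose local flows are attainable for all real times. The product and commutator formulas for flows show that $\mathcal L$ is a Lie algebra under the Poisson bracket (compare [13]). It is closed under $C^2$ convergence on compact sets. It contains $P$ and all polynomials of degree at most two.

The homogeneous polynomials of any given degree form an irreducible $\mathfrak{sp}(4,\mathbb R)$-module. Hence $\mathcal L$ contains all cubics. Since $\{x_1^k,x_1^2p_1\}=kx_1^{k+1}$, induction gives all polynomials, and density gives all smooth functions. Finally, a compactly supported time-dependent flow is a uniform limit of compositions of autonomous flows. $\square$

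### C. Design of the Compression

The manoeuvres of Claim 4 act on a region of the tray of size $\delta$. We now connect that region to a patch of fixed size.

Choose a closed centred manoeuvre $c$, of duration $\tau_c$, with linear part $Z_{1/2}$. Then $G=\sigma_4^{-1}\Phi_c$ has $DG(0)=\frac12I$. Take $\mathcal V$ and $W$ from (S), with $\mathcal V$ inside the domain of $\Phi_c$.

Let $c_k$ consist of $c$ run successively at speeds $1,4,\dots,4^{k-1}$. It is closed and lasts less than $\frac43\tau_c$. By (6), it is admissible on $\mathcal V$, where $\Phi_{c_k}=\sigma_{4^k}G^k$. With $\delta=2^{-k}$, as $k\to\infty$,
$$W_k:=Z_\delta^{-1}\Phi_{c_k}=2^kW^{-1}(2^{-k}W)\longrightarrow W\tag{11}$$
in $C^1$ on compact subsets of $\mathcal V$. In particular, $W$ is symplectic.

The inverses $W_k^{-1}(y)=W^{-1}(2^kW(2^{-k}y))$ converge to $W^{-1}$ on compact subsets of $W(\mathcal V)$. Therefore, on compact subsets of $\iota W(\mathcal V)$,
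$$\Phi_{\bar c_k}Z_\delta=\iota W_k^{-1}\iota\longrightarrow\iota W^{-1}\iota.\tag{12}$$

Choose $r>0$ so that $\{|x|<r,\ |p|<r\}\subset\mathcal V$ and all points with $|x|<r$ are focusing. Let $U$ be the disc $|x|<r$, identified with its image in $S$.

**Theorem 1.** *Let $U$ be this neighbourhood of a focusing point. Let $C\subset U\times\mathbb R^2$ be compact and convex, and let $\varphi$ be a symplectic embedding of a neighbourhood of $C$ into $U\times\mathbb R^2$. Fix $\varepsilon>0$ and two tray states with $\Omega=0$. Then there is a manoeuvre of duration less than $\varepsilon$ such that:*

1. *the tray goes from the first state to within $\varepsilon$ of the second;*
2. *every mass starting at $z\in C$ moves admissibly and ends within $\varepsilon$ of $\varphi(z)$.*

*Proof.* Label the tray states $0$ and $1$, and put
$$Q=R_0^TR_1,\qquad w=R_0^T(\dot o_1-\dot o_0),\qquad d=R_0^T(o_1-o_0).$$
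Take $\nu$ so large that $\sigma_\nu^{-1}(C\cup\varphi(C))$ lies in $\{|p|<r\}$. Write $C_\nu=\sigma_\nu^{-1}C$ and $\varphi_\nu=\sigma_\nu^{-1}\varphi\sigma_\nu$.

Both $W$ and $\iota W\iota\varphi_\nu$ are symplectic embeddings near the convex set $C_\nu$. Applying (E) to each gives a compactly supported Hamiltonian diffeomorphism $\Psi$ with
$$\Psi W=\iota W\iota\varphi_\nu\quad\text{on }C_\nu.$$

For $\delta=2^{-k}$, perform the following manoeuvres in order.

1. Compress by $c_k$.
2. Apply a closed manoeuvre from Claim 4. Choose it so that its duration tends to zero and its rescaled map tends to $\Psi$ uniformly near $W(C_\nu)$.
3. Apply $m(\delta^2w/\nu)$, followed by a fixed centred manoeuvre with linear part $I$ and data $(Q,0,d)$. Run both at speed $\delta^{-2}$.
4. Expand by $\bar c_k$.

As $k\to\infty$, the rescaled map of the third stage tends to the identity by (10), and its data tend to $(Q,w/\nu,d)$. By (11) and (12), the total map is eventually defined on $C_\nu$ and converges uniformly to
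$$\iota W^{-1}\iota\,\Psi W=\varphi_\nu.$$

Now run the whole sequence at speed $\nu$. Its map converges to $\varphi$ on $C$. Its duration is at most $8\tau_c/(3\nu)+o(1)$. By (5), its data are $(Q,w,d')$ with
$$|d'-d|\le\frac{4\tau_c|w|}{3\nu}+o(1).$$
Choose first $\nu$ and then $k$ large, and apply (4). $\square$

### D. The Rank Condition

To pass from approximate to exact steering, we need the rank condition at every configuration under consideration.

**Claim 5.** *The system of the tray and $N$ masses at distinct points satisfies the Lie algebra rank condition in each of the following cases.*

- *(a) All rigid motions are allowed, and the shape operator is nonzero at every $X_j$.*
- *(b) The tray only translates, with $R$ and $\Omega$ removed from the state. The shape operator is invertible at every $X_j$, and the normals $n(X_j)$ are pairwise non-parallel.*

*Proof.* **Step 1: reduction to functions on $S$.** Adjoin time to the state and pass to the freely falling frame $\bar o=o+\frac12gt^2e_3$. The velocity field of the tray is
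$$\xi(X)=R^T\dot{\bar o}+\Omega\times X.$$
It belongs to the algebra $\mathfrak k$ of infinitesimal rigid motions in case (a), and of translations in case (b). We may use $\dot\xi$ as the control, since this is an invertible affine feedback transformation.

For $\eta\in\mathfrak k$, write $\eta^\parallel$ for its tangential part on $S$, and put $\eta^\perp=\eta\cdot n$. In this frame a mass has Lagrangian $\frac12|\dot X+\xi|^2$. With momentum $\pi$, its Hamiltonian is
$$H_\xi=\tfrac12|\pi|^2-\pi\cdot\xi^\parallel-\tfrac12(\xi^\perp)^2.$$
Let Hamiltonian fields act on all $N$ masses simultaneously. The drift is $\partial_t+\xi^L+\vec H_\xi$, where $\xi^L$ is the left-invariant field on the pose group. The control fields are the derivatives in $\xi$.

Let $\mathcal M$ be the module over smooth functions generated by these fields and their iterated brackets. It is closed under brackets. Differentiating the drift twice in $\xi$ gives $\overrightarrow{\eta^\perp\zeta^\perp}\in\mathcal M$ for $\eta,\zeta\in\mathfrak k$. Differentiating once, and then subtracting from the drift, gives
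$$Y_\eta=\eta^L-\overrightarrow{\pi\cdot\eta^\parallel}\in\mathcal M,\qquad Y_*=\partial_t+\tfrac12\overrightarrow{|\pi|^2}\in\mathcal M.$$

Consider the vector space $F=\{f\in C^\infty(S):\vec f\in\mathcal M\}$. It contains the constants and all products $\eta^\perp\zeta^\perp$. The brackets $[Y_\eta,\vec f]$ and $[\vec\psi,[Y_*,\vec f]]$ show that it is closed under
$$f\mapsto\eta^\parallel f,\qquad (f,\psi)\mapsto\nabla f\cdot\nabla\psi,\tag{13}$$
where the gradients are taken on $S$.

We shall show that elements of $F$ have arbitrary finite jets at $X_1,\dots,X_N$. The fields $\vec f$ then span all momentum directions. The fields $[Y_*,\vec f]=\pm\overrightarrow{\pi\cdot\nabla f}$ supply all position directions. The fields $Y_\eta$, $Y_*$ and the control fields supply the rest. Returning to the original frame and forgetting time then proves the claim.

**Step 2: jets at one point.** Use principal graph coordinates centred at one $X_j$. Let $F_k$ be the space of degree-$k$ Taylor terms of those $f\in F$ that are $O(|x|^k)$. Call it *full* if it contains all homogeneous polynomials of degree $k$.

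The functions $\eta^\perp$ realize every 1-jet. Indeed, $n_3=1+O(|x|^2)$, and the linear terms come from rotations about tangent axes in case (a), or from $n_1,n_2$ in case (b). Taking products shows that $F_0,F_1,F_2$ are full.

By (13), the pairing $\nabla P\cdot\nabla P'$ maps $F_k\times F_l$ into $F_{k+l-2}$ for $k,l\geq1$. Pairing with $F_2$ shows that $F_k$ is invariant under symmetric linear vector fields. These generate $\mathfrak{gl}(2,\mathbb R)$, so by irreducibility $F_k$ is zero or full. Pairing with $F_1$ lowers degrees, and pairing with a full $F_3$ raises them. Hence all $F_k$ are full once some $F_k$ with $k\ge3$ is nonzero.

In case (a), suppose that the principal curvatures $\kappa_1,\kappa_2$ at this point differ. Rotation about the normal has $\eta^\perp=(\kappa_1-\kappa_2)x_1x_2+O(|x|^3)$. Its square shows that $F_4\ne0$.

In all remaining cases the shape operator is invertible, so $n_1,n_2$ are local coordinates. Suppose that $F_k=0$ for all $k\ge3$. The products $n_in_j$ lie in $F$ and realize every 2-jet. Thus every element of $F$ has the Taylor series of a quadratic form in $n$.

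Put $s_{ij}=e_i^\parallel(n_j)$. This matrix is symmetric, is nonzero at the origin, and satisfies $\sum_js_{ij}n_j=0$. By (13), $F$ contains
$$e_i^\parallel(n_1^2)=2n_1s_{i1},\qquad e_i^\parallel(n_1n_j)=n_js_{i1}+n_1s_{ij}.$$
A quadratic form in $n$ whose Taylor series vanishes along the arc $n_1=0$ is divisible by $n_1$. The first identity therefore shows that $s_{i1}$ has the Taylor series of a linear form in $n$. The second then gives the same for every $s_{ij}$. Write this form as $\sum_kc_{ijk}n_k$.

The tensor $c_{ijk}$ is symmetric in $i,j$. It is skew in $j,k$, because $\sum_js_{ij}n_j=0$. A tensor with both properties is zero, which contradicts $(s_{ij})(0)\ne0$. So all $F_k$ are full, and $F$ realizes every finite jet at the point.

**Step 3: separation of two points.** Let $X\neq X'$ be two of the points. There is $\eta\in\mathfrak k$ such that $D=\eta^\parallel$ vanishes at $X'$ but not at $X$. In case (a), rotations about $X'$ give a whole plane of velocities at $X$, and we choose one that is not normal. In case (b), we translate along $n(X')$.

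Fix $k$, and let $J\subset F$ consist of the functions with zero $(k+1)$-jet at $X'$. It is $D$-invariant and has finite codimension. Define its spaces $J_l\subset F_l$ of leading terms at $X$ as in Step 2. Representatives of bases of the quotients $F_l/J_l$ are linearly independent modulo $J$. Hence $J_l$ is full for all large $l$.

Choose coordinates centred at $X$ in which $D=\partial_1$, and take $f_0\in J$ with leading term $x_1^l$. Then $f=D^{l-1}f_0$ lies in $J$ and has $df(X)\ne0$.

**Step 4: all points.** We use induction on a set $\mathcal Y$ of the points other than $X$. The statement is that, for every $k$, the elements of $F$ with zero $k$-jets on $\mathcal Y$ realize all $k$-jets at $X$. Step 2 is the case $\mathcal Y=\varnothing$.

To add $X'$, take $f$ from Step 3. Let $\psi\in F$ have zero $(k+1)$-jets on $\mathcal Y$ and an arbitrary $(k+1)$-jet at $X$. Then $\nabla f\cdot\nabla\psi$ has zero $k$-jets on $\mathcal Y\cup\{X'\}$. Its $k$-jet at $X$ is arbitrary, because $\nabla f(X)\ne0$. Summing over the choices of $X$ completes the proof. $\square$

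**Remark 2.** Case (a) includes the outside of a sphere. There the rank condition holds for every $N$, although the sign of the contact forces prevents two masses from being steered.

### E. Design of Exact Transfers

**Theorem 2.** *For a closed connected tray $B$ with smooth boundary and unrestricted controls $(a,\alpha)$, the following are equivalent.*

1. *$B$ is not convex.*
2. *Some admissible motion brings two masses that start with equal velocities closer together.*
3. *$S$ contains a universal patch.*

*Moreover, every focusing point has a universal neighbourhood.*

*Proof.* Statement 3 implies 2 by taking $N=2$. Statement 2 implies 1 by Claim 1.

If $S$ has no focusing point, its local graphs are concave, so $B$ is locally convex. A closed connected locally convex subset of $\mathbb R^3$ is convex, by the Tietze–Nakajima theorem [19]. It therefore suffices to prove that the disc $U$ of Theorem 1 is universal. Fix $s_0,s_1\in\mathcal X_N(U)$ and $T>0$.

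**Step 1: open sets at both ends.** Since $n_3>0$ on $U$, the control $u_*=(\Lambda e_3,0)$ gives $\lambda_j>0$ at both states when $\Lambda$ is large. The same holds for nearby controls and states.

Claim 5(a) and (K) give nonempty open sets $\mathcal O_0,\mathcal O_1\subset\mathcal X_N(U)$ near $s_0,s_1$. Every point of $\mathcal O_0$ is reached from $s_0$, and $s_1$ is reached from every point of $\mathcal O_1$. These motions are admissible and collision-free, and last less than $T/3$. Their controls are smooth and equal to $u_*$ near the ends.

**Step 2: removing the angular velocity.** Take a state in $\mathcal O_0$, with angular velocity $\Omega_0$. Apply $\alpha=-\Omega_0/\tau$ and $a=\Lambda'e_3/\tau$ for time $\tau$. For fixed $\Lambda'$, equation (2) shows that the velocities stay bounded as $\tau\to0$. The positions change by $O(\tau)$, and
$$\tau\lambda_j=\Lambda'n_3(X_j)-n(X_j)\cdot(\Omega_0\times X_j)+O(\tau).$$
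Choose $\Lambda'$ large and then $\tau$ small. The motion is admissible and ends at a state $s_0'\in\mathcal X_N(U)$ with $\Omega=0$. By time reversal, a point of $\mathcal O_1$ is similarly reached from a state $s_1'\in\mathcal X_N(U)$ with $\Omega=0$.

**Step 3: the middle transfer.** Compactly supported Hamiltonian diffeomorphisms of a connected symplectic manifold act transitively on ordered $N$-tuples of distinct points [20]. Choose one on $U\times\mathbb R^2$ that sends the mass states of $s_0'$ to those of $s_1'$. Apply Theorem 1 to it, with $C$ the convex hull of the mass states of $s_0'$.

Together with Step 2, this gives an admissible control of duration less than $T/3$ that takes a point of $\mathcal O_0$ into $\mathcal O_1$. Collisions are ignored for the moment. Smooth this control by convex interpolation over short intervals at its jumps, and join it in the same way to $u_*$ at both ends. Admissibility persists because $\lambda_j$ is affine in the control. The endpoint remains in $\mathcal O_1$.

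**Step 4: removing collisions.** This fixed control takes a nonempty open subset of $\mathcal O_0$ admissibly into $\mathcal O_1$. The initial states that lead to collisions form a null set. Choose a point outside it, and attach the corresponding motions from Step 1 at both ends. $\square$

### F. Design of Small Inputs for Bowls

The construction above uses large accelerations. In a bowl, recurrence can take their place.

Let the upper surface of the tray be the graph of a smooth function $h$ with positive definite Hessian on an open convex set. Suppose that $\{h\le h_0\}$ is compact; we regard $h_0$ as the height of the rim. Let $\mathcal Z_N$ be the set of $N$-tuples of mass states with distinct positions and
$$\tfrac12|\dot X_j|^2+gh(x_j)<gh_0\qquad(j=1,\dots,N).$$

**Theorem 3.** *For such a bowl, fix $N\geq1$, $\varepsilon>0$, two elements of $\mathcal Z_N$ and two tray positions $o_0,o_1$. There is a smooth translation of the upright tray, from rest at $o_0$ to rest at $o_1$, with $|\dot o|,|\ddot o|<\varepsilon$, that steers the first element to the second admissibly within $\mathcal Z_N$.*

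*Proof.* Put $v=\dot o$ and $u=\ddot o$. By (2) and the convexity of $h$, we have $\lambda_j\ge(ge_3+u)\cdot n(X_j)$. After decreasing $\varepsilon$, every motion under consideration is admissible. The gradient of $h$ is injective, so Claim 5(b) applies.

**Step 1: the variables $(v,z)$.** Work on the connected manifold $M=\{|v|<\varepsilon\}\times\mathcal Z_N$. Write the system as $f_0+f_u$, with $f_u$ linear in $u$. The drift $f_0$ preserves $v$, the energy of each mass, and a finite volume. Almost every point is therefore recurrent and has a collision-free orbit.

Let $\mathcal R$ be the closure in $M$ of the set reachable from a given point, and take $q\in\mathcal R$. By (K), there are such recurrent points $q'\in\mathcal R$ arbitrarily close to $q$. If $t_k\to\infty$ are return times of $q'$, then
$$e^{(t_k-s)f_0}q'\to e^{-sf_0}q'$$
for small $s>0$. Letting $q'\to q$ shows that $\mathcal R$ is invariant under the local flow of $-f_0$.

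By the product formula, $\mathcal R$ is also invariant under the flow of
$$-(f_0+f_u)=2(-f_0)+(f_0+f_{-u}).$$
Chow's theorem gives $\mathcal R=M$. The backward form of (K) then gives exact controllability on $M$.

**Step 2: the tray position.** Fix $z_*\in\mathcal Z_N$. The tray displacements along loops based at $(0,z_*)$ form an additive semigroup $\Sigma\subset\mathbb R^3$. It contains a ball. Indeed, by (K) an open set of positions is reached with one common value of $(v,z)$, and we can return from that value by one fixed control.

For any unit vector $e$, (K) gives an open set near $(\varepsilon e/2,z_*)$ from which that point is reached in time less than one. Steer to a recurrent point of this set, drift until a late return to the set, and close the loop. The resulting displacement has arbitrarily large component along $e$.

Hence finitely many elements of $\Sigma$ positively span $\mathbb R^3$. Their nonnegative integer combinations come within a fixed distance of every point. Sums of copies of the ball give balls of arbitrarily large radius in $\Sigma$. Adding the two shows that $\Sigma=\mathbb R^3$.

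The system in $(o,v,z)$ is therefore controllable. To obtain a smooth control, use (K) at both ends and smooth the middle transfer, as in Theorem 2. $\square$

### G. Design of Quadrotor Inputs

As in [1], attach massless cables of lengths $l_i$ at three non-collinear points $b_i$ of the tray. Quadrotor $i$ has mass $m_i$, inertia $J_i$, attitude $R_i$ and position $o_i=o+Rb_i+l_iq_i$, where $|q_i|=1$. Its cable exerts the force $\mu_i=|\mu_i|q_i$ on the tray. Its equations are
$$m_i(\ddot o_i+ge_3)=f_iR_ie_3-\mu_i,\qquad J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i.\tag{14}$$
This model places no bounds on the inputs and ignores interference between cables and bodies.

**Theorem 4.** *Every smooth admissible motion of the tray and finitely many masses on a compact time interval is generated by smooth inputs $(f_i,M_i)$, from suitable initial cable and quadrotor states. All cable tensions and thrusts are strictly positive.*

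*Proof.* The Newton–Euler equations of the tray, including the reactions of the masses, prescribe smooth values of $\sum_i\mu_i$ and $\sum_ib_i\times R^T\mu_i$. These linear equations have full row rank because the $b_i$ are not collinear. Let $\mu_i^0$ be a smooth solution.

With $\bar b$ the centroid of the attachment points, set
$$\mu_i=\mu_i^0+\rho R(b_i-\bar b),\qquad q_i=\mu_i/|\mu_i|.$$
The added forces have zero sum and zero moment, and $b_i\ne\bar b$. As the constant $\rho\to\infty$, the tensions tend uniformly to infinity while the $q_i$ converge in $C^2$. Thus $\ddot o_i$ stays bounded, and
$$u_i=m_i(\ddot o_i+ge_3)+\mu_i$$
never vanishes for large $\rho$. Put $f_i=|u_i|$ and choose a smooth $R_i$ with $R_ie_3=u_i/|u_i|$. The second equation in (14) defines $M_i$. $\square$

## IV. Examples and Limitations

A flat plate and a solid ellipsoid have no universal patch. A solid torus has one around every point of its inner equator. A straight gutter $h=x_1^2/2$ has one around every point, although it is flat along its axis.

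The negative curvature of a saddle may be arbitrarily stronger than the positive one. For $h=\frac12(x_1^2-100x_2^2)$, the choice $s=1.99$ makes the trace (8) equal to $0.01$, and the construction applies.

Theorem 1 also rearranges a continuum of non-interacting masses. If $f$ smoothly embeds a closed disc of $U$ into $U$, then $\varphi(x,p)=(f(x),Df(x)^{-T}p)$ is symplectic. One motion of the tray therefore takes a mass at rest at any point $x$ of the disc arbitrarily close to rest at $f(x)$. The map $f$ may even be a reflection.

Theorems 1 and 2 give no bounds on accelerations or workspace, their manoeuvres may turn the tray over, and the patch may be small. Theorem 3 avoids large accelerations but gives no bound on the duration. Theorem 4 does not prescribe the initial or final states of the cables and quadrotors. All controls are open loop. Friction, rolling, finite payload size and free flight lie outside the model, and the obstruction of Claim 1 is not asserted for them.
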